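\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\bp}{\mathbf p}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Limits of Compression and Calibration\\
for Credal and Interval Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
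Interval Deep Evidential Classification (IDEC) replaces the credal set of an
ensemble by an interval of measures obtained from one network. The interval is
calibrated to underestimate the ensemble's decision risks by at most $\zeta$ on
average. We study how far this guarantee can be improved, in the worst case over
ensembles with $S$ members and $k$ classes. We first allow any continuous summary
of the ensemble with $n$ real coordinates, followed by any decoder. For integers
$1\leq T<S$ with $T(k-1)\leq n\leq(T+1)(k-S^2-S)$, the best factor within which
all risks can be bounded from above is exactly $\lceil S/T\rceil$. Averaging the
members in $T$ groups attains it, and any smaller factor forces an additive error
independent of $k$. For $\lceil S/2\rceil(k-1)\leq n<S(k-S-1)$, the best sum of
mean underestimation and mean overestimation is exactly $1/2$. We then consider
intervals with arbitrary centres and with widths that depend on the input and the
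class. For $\zeta\leq1/S$, we find their minimax overestimation in the limit of
many classes. For small $\zeta$, we also find the exact miscoverage level up to
which they can always match the size of the ensemble's prediction regions. Beyond
that level, a region with $S$ labels can be forced to grow linearly in $k$.
\end{abstract}

\section{Introduction}

An ensemble of classifiers describes its uncertainty through a credal set, the
convex hull of the probability vectors predicted by its members. A decision is
then assessed by its largest expected loss over that set, which we call its risk.
Credal Deep Evidential Classification (CDEC) applies this construction to
evidential networks \citep{cmc}. Since evaluating every member is expensive, the
same paper introduces IDEC, which surrounds the prediction of one network by an
interval of measures. Conformal risk control selects the width so that the risks
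of a reference ensemble are underestimated by at most $\zeta$ on average.

This guarantee concerns one direction of error. The full simplex satisfies it, and
\citet{cmc} report that tighter budgets enlarge the prediction regions. Their
concluding section asks whether widths that vary with the input or the class can
reduce this cost at a fixed budget. A broader question is whether some other
family of credal sets, described by about as many numbers, could follow the
reference in both directions.

We answer both questions in the worst case over references. The broader one has a
simple answer when there are many classes. With room for $T$ probability vectors,
one can split the $S$ members into $T$ groups and store the group means. This
determines every risk within a factor $\lceil S/T\rceil$. We prove that no
continuous summary achieves a smaller factor, even if it has room for almost $T+1$
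vectors and mixes information across classes nonlinearly.

\paragraph{Credal Distillation and Related Approaches.}
The closest work is \citet{cmc}, whose approximation criterion we adopt. They show
by example that requiring an interval to contain given predictions, or a given
Dirichlet mass, can inflate its uncertainty. Those examples concern one scalar
width around a prescribed centre, and they motivate the tolerance $\zeta$. Our
lower bounds allow that tolerance, arbitrary centres and arbitrary widths. Other
single network methods include CREDIT, which predicts probability intervals from
$2k+1$ outputs \citep{credit}, and conformalised distillation, which calibrates a
divergence ball \citep{huang}. We know of no earlier lower bound that relates the
accuracy of such methods to their number of outputs.

Approximation by simpler models is an established topic in imprecise probability.
\citet{montes} compute outer approximations of a given lower probability, and
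\citet{skulj} bounds the error of specifying a lower prevision on finitely many
gambles. \citet{cohen} give the sharp total variation bound for Hilbert's
projective metric, which supplies the upper bound in Theorem~\ref{thm:over}.

Using the Borsuk--Ulam theorem against continuous encoders is standard in
nonlinear approximation \citep{dhm}. It also yields dimension bounds for pooling
architectures on sets \citep{wagstaff,syed}. Recent lower bounds for embedding a
maximum of inner products require the decoder to be an inner product
\citep{jayaram}, whereas our decoder is unrestricted. We use a partition argument
of \citet{lovasz}, and the Perron vector weighting that appears in the majority
colouring literature \citep{knox}. Imposing side conditions through additional
equations follows the spirit of \citet{bfz}. The step that gives the exact factor
is Lemma~\ref{lem:adaptive}, a form of the Borsuk--Ulam theorem in which the
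permitted supports depend on the solution itself.

\paragraph{Contributions and structure of the paper.}
We obtain three results.
\begin{itemize}
\item \textbf{The optimal factor for continuous summaries.}
For $1\leq T<S$ and $T(k-1)\leq n\leq(T+1)(k-S^2-S)$, the optimal factor is
$\lceil S/T\rceil$. The lower bound holds on a population of two inputs, whatever
calibration is applied. We also bound the optimal additive error, and determine it
when $\lceil S/2\rceil(k-1)\leq n<S(k-S-1)$.

\item \textbf{The cost of the IDEC budget.}
For $\zeta\leq1/S$, the fixed width $d=(S-1)(1-\zeta)/\zeta-1$ around the ensemble
mean minimises worst case overestimation among all intervals of measures, up to
$S/k$ when $S^2$ divides $k$.

\item \textbf{A threshold for prediction regions.}
For small budgets and strictly positive references, intervals used at miscoverage
$\gamma$ can match the reference regions of miscoverage
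$\zeta[1+\gamma/((1-\gamma)(S-1))]$. No larger level can be guaranteed, even up to
a constant factor in size.
\end{itemize}

Section~\ref{sec:back} fixes the error criteria. Section~\ref{sec:summary} treats
general summaries, and Section~\ref{sec:int} treats intervals of measures.
Section~\ref{sec:concl} discusses what remains open. All proofs are in
Appendix~\ref{app}.

\section{Background}\label{sec:back}

\subsection{Credal Sets and Decision Risk}

Let $\cY=\{1,\ldots,k\}$, let $\Delta^{k-1}$ be the probability simplex, and fix
$S\geq2$. We write $[S]=\{1,\ldots,S\}$, $v(A)=\sum_{j\in A}v_j$ and
$x_+=\max\{x,0\}$. A credal set is a nonempty compact convex subset of
$\Delta^{k-1}$. An ensemble is a tuple $\bp=(p_1,\ldots,p_S)$ of probability
vectors, with credal set $\cP_\bp=\Conv\{p_1,\ldots,p_S\}$. The risk of a loss
vector $f\in[0,1]^k$ under a credal set $\cK$ is
\[
h_\cK(f)=\max_{q\in\cK}q\cdot f,
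\qquad\text{and we abbreviate}\qquad
h_\bp(f)=h_{\cP_\bp}(f)=\max_sp_s\cdot f.
\]

\begin{definition}[Underestimation and Overestimation]
For a reference $\cP$, an approximation $\cK$ and a factor $c\geq1$, let
\[
D(\cP,\cK)=\max_{f\in[0,1]^k}\{h_\cP(f)-h_\cK(f)\},\qquad
O_c(\cP,\cK)=\max_{f\in[0,1]^k}\{h_\cK(f)-c\,h_\cP(f)\}.
\]
\end{definition}

Both quantities are nonnegative. They vanish together exactly when
$h_\cP\leq h_\cK\leq c\,h_\cP$ on all losses. The first is the error that IDEC
calibrates, through a guarantee of the form $\E D\leq\zeta$. By minimax duality
\citep[Section~5.5 and Appendix~A]{cmc},
\begin{equation}\label{eq:dual}
D(\cP,\cK)=\max_{p\in\cP}\min_{q\in\cK}\TV(p,q),
\qquad \TV(p,q)=\tfrac12\|p-q\|_1.
\end{equation}
For $\cP=\cP_\bp$, the maximum is attained at a member. Note also that
$O_1(\cP,\cK)=D(\cK,\cP)$.

\subsection{Intervals of Measures and Prediction Regions}

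For vectors $0\leq\ell\leq u$ with $\ell\neq0$, the interval of measures
\citep{derobertis} is the credal set
\[
\cI(\ell,u)=\{v/v(\cY):\ell\leq v\leq u\}.
\]
Its lower and upper probabilities are
\begin{equation}\label{eq:env}
\underline P(A)=\frac{\ell(A)}{\ell(A)+u(A^c)},\qquad
\overline P(A)=\frac{u(A)}{u(A)+\ell(A^c)}.
\end{equation}
An \emph{IDEC set} is an interval $\cI(\pi,(1+d)\pi)$, with centre
$\pi\in\Delta^{k-1}$ and width $d\geq0$. General pairs $(\ell,u)$ allow a
different width for each class. For $0<\gamma<1$, let
\[
N_\cK(\gamma)=\min\{|R|:q(R)\geq1-\gamma\text{ for every }q\in\cK\}.
\]
This is the size of an imprecise highest density region \citep{coolen}, the region
returned by CDEC and IDEC.

\section{Limits of Continuous Summaries}\label{sec:summary}

We first leave the shape of the approximating set unrestricted, and limit only the
number of coordinates that describe it.

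\subsection{Summaries and Decoders}

\begin{definition}[Summary, Decoder and Minimax Error]
A summary of dimension $n\geq1$ is a continuous map $z:(\Delta^{k-1})^S\to\R^n$. A
decoder is any map $\cK$ from $\R^n$ to credal sets. The minimax error at factor
$c$ is
\[
V_n(c)=\inf_z\,\sup_Q\,\inf_\cK\;
\E_{\bp\sim Q}\Bigl[D\bigl(\cP_\bp,\cK(z(\bp))\bigr)
+O_c\bigl(\cP_\bp,\cK(z(\bp))\bigr)\Bigr],
\]
where $Q$ ranges over finitely supported distributions on ensembles.
\end{definition}

The order of the operations follows the IDEC protocol. The network $z$ is frozen,
a population $Q$ is encountered, and calibration then adjusts the decoder. We let
the decoder depend on $Q$ in any way, which covers every calibration rule.

A student network receives an input rather than the reference predictions. The two
settings coincide when the input space is $(\Delta^{k-1})^S$ and the reference is
the identity map. More generally, suppose that the reference prediction map has a
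continuous right inverse. Composing it with any continuous student layer of width
$n$ gives a summary, so our lower bounds apply to everything computed from that
layer. IDEC with a width that depends on the input has $n=k$, and CREDIT has
$n=2k+1$.

\subsection{The Optimal Factor}

\begin{theorem}[Compression of a Credal Ensemble]\label{thm:main}
Let $1\leq T<S$ be integers, let $g=\lceil S/T\rceil$, and let $1\leq c\leq g$.
\begin{enumerate}
\item[(i)] If $n\geq T(k-1)$, one summary and one decoder satisfy $D=0$ and
$O_c\leq1-c/g$ at every ensemble. Hence $V_n(c)\leq1-c/g$.
\item[(ii)] If $n\leq(T+1)(k-S^2-S)$, then
\[
V_n(c)\geq\max\left\{\frac{(1-c/g)^3}{32S^2},\;1-\frac{2c}{g+1}\right\}.
\]
\item[(iii)] If $n<S(k-S-1)$, then $V_n(c)\geq1-c/2$.
\end{enumerate}
The lower bounds remain true if $Q$ must be uniform on two ensembles.
\end{theorem}

The summary in (i) lists the means $\bar p_1,\ldots,\bar p_T$ of groups with at
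most $g$ members each. Its decoder returns
\begin{equation}\label{eq:groups}
\cK=\Conv\bigcup_{i=1}^T\{q\in\Delta^{k-1}:q\leq g\,\bar p_i\},
\end{equation}
a hull of pari-mutuel models \citep{walley}. Part (ii) shows that this elementary
construction is optimal.

\begin{corollary}[Exact Values]\label{cor:exact}
Let $1\leq T<S$ and $T(k-1)\leq n\leq(T+1)(k-S^2-S)$. The smallest $c$ for which
some summary and decoder satisfy
\[
h_\bp(f)\leq h_{\cK(z(\bp))}(f)\leq c\,h_\bp(f)
\qquad\text{for all $\bp$ and all $f\in[0,1]^k$}
\]
is $g=\lceil S/T\rceil$, and
\[
1-\frac2{g+1}\leq V_n(1)\leq1-\frac1g.
\]
If instead $\lceil S/2\rceil(k-1)\leq n<S(k-S-1)$, the smallest factor is $2$, and
$V_n(c)=1-c/2$ for $1\leq c\leq2$.
\end{corollary}

The optimal factor is thus a step function of $n$, apart from windows whose length
does not depend on $k$. Outside those windows, coordinates that do not suffice for
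a further group mean bring no improvement. Table~\ref{tab} gives an example.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Dimension $n$ & Optimal factor & Additive error $V_n(1)$\\
\midrule
$999$ to $1916$ & $6$ & between $5/7$ and $5/6$\\
$1998$ to $2874$ & $3$ & between $1/2$ and $2/3$\\
$2997$ to $5957$ & $2$ & $1/2$\\
$5994$ or more & $1$ & $0$\\
\bottomrule
\end{tabular}
\caption{Corollary~\ref{cor:exact} for $S=6$ and $k=1000$. In the last row, the
whole ensemble can be stored.}\label{tab}
\end{table}

For the lower bounds, we find two ensembles with the same summary and very
different risks. They are built from the positive and negative parts of a matrix
$y$ with one row per member. The Borsuk--Ulam theorem makes the summaries agree.
The difficulty is that a row of one ensemble may be hidden by a mixture of other
rows of the second. For any fixed choice of mixtures, a colouring argument gives
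$T+1$ members that cannot all hide one another. However, the best mixtures depend
on $y$, and these members cannot be chosen continuously. We resolve this by
letting different classes switch between choices at different moments. At most
$\binom S2-1$ classes are then in transition at any point.

\begin{remark}[Agreeing or Positive Members]
The optimal factor does not rely on strong disagreement. For $0<\delta<1$,
restrict a summary to members of the form $(\delta p_s,1-\delta)$, with
$p_s\in\Delta^{k-2}$. These are within total variation $\delta$ of one another.
Taking losses that vanish on the last label gives the lower bounds of
Theorem~\ref{thm:main} with $k-1$ in place of $k$, multiplied by $\delta$.
Similarly, mixing every member with the uniform distribution, with weight
$\delta$, changes each risk by at most $\delta$. Requiring strictly positive
members therefore changes the numerical lower bounds in this paper by arbitrarily
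small amounts.
\end{remark}

\section{Limits of Intervals of Measures}\label{sec:int}

We now restrict the approximation to an interval of measures, and allow it to be
chosen with full knowledge of the reference. In the lower bounds, the reference is
the same at every input and $\cK$ is a random interval. This randomness covers any
dependence of the centre and the widths on the input or the calibration sample.

\subsection{Overestimation at a Given Budget}

\begin{theorem}[Minimax Overestimation]\label{thm:over}
Let $0<\zeta\leq1/S$, and put $\omega=\sqrt{(S-1)(1-\zeta)/\zeta}$.
\begin{enumerate}
\item[(i)] For every ensemble $\bp$ with mean $\bar p$, the IDEC set
$\cK=\cI(\bar p,\omega^2\bar p)$ satisfies
\[
D(\cP_\bp,\cK)\leq\zeta,\qquad O_1(\cP_\bp,\cK)\leq\frac{\omega-1}{\omega+1}.
\]
\item[(ii)] If $S^2$ divides $k$, there is an ensemble $\bp$ such that every
random interval of measures $\cK$ with $\E D(\cP_\bp,\cK)\leq\zeta$ satisfies
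\[
\E O_1(\cP_\bp,\cK)\geq\frac{\omega-1}{\omega+1}-\frac Sk.
\]
\end{enumerate}
\end{theorem}

In the worst case, a fixed width around the mean is therefore as good as any
adaptive interval, up to $S/k$. The experiments of \citet{cmc} use $S=3$ and
$\zeta=0.02$. For these values, the width is $d=97$ and the limiting
overestimation is about $0.817$. Part of this error is due to the shape of the
interval. The set \eqref{eq:groups} with $T=1$ also uses only the mean, yet it has
$D=0$ and $O_1\leq2/3$.

\subsection{Prediction Regions at a Given Budget}

For region size, separate widths offer nothing once the centre is free to move.

\begin{proposition}[Recentring]\label{prop:centre}
Let $\ell$ be strictly positive, let $u\geq\ell$, and let $R\subseteq\cY$. Some
IDEC set contains $\cI(\ell,u)$ and gives $R$ the same lower probability.
\end{proposition}

The larger set has no greater underestimation, and $R$ remains a valid region for
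it. The next theorem shows how small such regions can be made in general.

\begin{theorem}[Threshold for Prediction Regions]\label{thm:region}
Let $0<\gamma<1$, $\kappa=\gamma/(1-\gamma)$ and $0<\zeta\leq(S-1)/(S+\kappa)$.
Put
\[
\beta=\zeta\left(1+\frac{\kappa}{S-1}\right).
\]
\begin{enumerate}
\item[(i)] For every ensemble $\bp$ of strictly positive vectors, some IDEC set
$\cK$ satisfies $D(\cP_\bp,\cK)\leq\zeta$ and
$N_\cK(\gamma)\leq N_{\cP_\bp}(\beta)$.
\item[(ii)] Let $\beta<\varepsilon<1$, and let $k\geq2S$ be a multiple of $S$.
There is an ensemble $\bp$ with $N_{\cP_\bp}(\varepsilon)\leq S$ such that every
random interval of measures $\cK$ with $\E D(\cP_\bp,\cK)\leq\zeta$ satisfies
\[
\E N_\cK(\gamma)\geq\left(1-\frac1S\right)(k-S)
\left(1-\frac\beta\varepsilon\right).
\]
\end{enumerate}
\end{theorem}

An unrestricted credal set can match any reference region $R$ of miscoverage
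$\gamma+\zeta<1$, by taking $\cK=\{q:q(R)\geq1-\gamma\}$. For intervals, the
corresponding level is $\beta$, which is close to $\zeta$ when $\gamma$ is small.
Almost all of the allowance $\gamma$ is lost.

For example, $S=3$, $\gamma=0.05$ and $\zeta=0.02$ give $\beta\simeq0.0205$. With
$k=999$, there is a reference whose $95\%$ region has three labels, while every
interval rule that meets the budget needs more than $391$ labels on average at the
same level. This answers the question of \citet{cmc} negatively in the worst case.
Adaptive widths may still help for a particular reference, especially when the
centre is fixed in advance.

\section{Discussion and Conclusion}\label{sec:concl}

We have identified two obstacles to strengthening the IDEC guarantee. The first is
dimension. In the range of Corollary~\ref{cor:exact}, no continuous summary
achieves a better factor than group averaging. The second is the shape of an
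interval of measures, which imposes overestimation and large regions even when the
reference is known exactly.

These are worst case statements, and they require many classes. They say little
about a ten class problem, and they do not exclude accurate distillation of an
ensemble whose predictions occupy a set of low dimension. For general summaries,
the difficult population depends on the frozen network. This matches a
distribution-free calibration guarantee, but it is not a lower bound for a network
trained on that population.

We have not determined the additive error exactly when $g\geq3$. Our bounds locate
$1-V_n(1)$ between $1/g$ and $2/(g+1)$. Is group averaging also optimal for this
criterion? It also remains to find where the optimal factor drops within the
windows that Corollary~\ref{cor:exact} leaves uncovered.

\begin{thebibliography}{99}

\bibitem[Blagojevi\'c et~al.(2014)]{bfz}
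P.~V.~M. Blagojevi\'c, F.~Frick, and G.~M. Ziegler.
Tverberg plus constraints.
\emph{Bulletin of the London Mathematical Society}, 46:953--967, 2014.

\bibitem[Caprio et~al.(2025)]{cmc}
M.~Caprio, S.~Manchingal, and F.~Cuzzolin.
Credal and interval deep evidential classifications.
arXiv:2512.05526, 2025. We refer to the revised version with reference calibration.

\bibitem[Cohen and Fausti(2023)]{cohen}
S.~N. Cohen and E.~Fausti.
Hyperbolic contractivity and the Hilbert metric on probability measures.
arXiv:2309.02413, 2023.

\bibitem[Coolen(1992)]{coolen}
F.~P.~A. Coolen.
Imprecise highest density regions related to intervals of measures.
Memorandum COSOR 9254, 1992.

\bibitem[DeRobertis and Hartigan(1981)]{derobertis}
L.~DeRobertis and J.~A. Hartigan.
Bayesian inference using intervals of measures.
\emph{The Annals of Statistics}, 9:235--244, 1981.

\bibitem[DeVore et~al.(1989)]{dhm}
R.~A. DeVore, R.~Howard, and C.~Micchelli.
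Optimal nonlinear approximation.
\emph{Manuscripta Mathematica}, 63:469--478, 1989.

\bibitem[Huang et~al.(2025)]{huang}
J.~Huang, S.~Park, N.~Paoletti, and O.~Simeone.
Distilling calibration via conformalized credal inference.
In \emph{International Joint Conference on Neural Networks}, 2025.

\bibitem[Jayaram et~al.(2026)]{jayaram}
R.~Jayaram, H.~Lin, V.~Mirrokni, and D.~P. Woodruff.
Near-optimal dimension lower bounds for single-vector embeddings of maximum inner
product similarity. arXiv:2607.20393, 2026.

\bibitem[Knox and \v{S}\'amal(2018)]{knox}
F.~Knox and R.~\v{S}\'amal.
Linear bound for majority colourings of digraphs.
\emph{Electronic Journal of Combinatorics}, 25:P3.29, 2018.

\bibitem[Lov\'asz(1966)]{lovasz}
L.~Lov\'asz.
On decomposition of graphs.
\emph{Studia Scientiarum Mathematicarum Hungarica}, 1:237--238, 1966.

\bibitem[Matou\v{s}ek(2003)]{matousek}
J.~Matou\v{s}ek.
\emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

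\bibitem[Montes et~al.(2018)]{montes}
I.~Montes, E.~Miranda, and P.~Vicig.
2-monotone outer approximations of coherent lower probabilities.
\emph{International Journal of Approximate Reasoning}, 101:181--205, 2018.

\bibitem[\v{S}kulj(2016)]{skulj}
D.~\v{S}kulj.
Errors bounds for finite approximations of coherent lower previsions on finite
probability spaces. arXiv:1609.05661, 2016.

\bibitem[Syed et~al.(2026)]{syed}
A.~Syed, A.~Nambiar, and J.~W. Siegel.
Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling.
arXiv:2605.08377, 2026.

\bibitem[Wagstaff et~al.(2022)]{wagstaff}
E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, M.~A. Osborne, and I.~Posner.
Universal approximation of functions on sets.
\emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Walley(1991)]{walley}
P.~Walley.
\emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.

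\bibitem[Wang et~al.(2026)]{credit}
K.~Wang, F.~Cuzzolin, D.~Moens, and H.~Hallez.
Credal ensemble distillation for uncertainty quantification.
In \emph{AAAI Conference on Artificial Intelligence}, 2026. arXiv:2511.13766.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Zeros with Adaptive Supports}

Fix $1\leq T<S$, and put $r=g-1$, so that $1\leq r<S/T$. For $N\geq1$, let
\[
\Sigma=\Bigl\{y\in\R^{S\times N}:\sum_{s,j}|y_{sj}|=1\Bigr\}.
\]
We use the Borsuk--Ulam theorem in the following form: every continuous odd map
from $\Sigma$ to $\R^m$, with $m<SN$, has a zero \citep[Theorem~2.1.1]{matousek}.

Let $\cW$ be the set of symmetric nonnegative $S\times S$ matrices with zero
diagonal whose entries sum to one. It is a simplex of dimension $b=\binom S2-1$.
For $w\in\cW$ and $C\subseteq[S]$, write $w(t,C)=\sum_{s\in C}w_{st}$. Call $C$
\emph{light} for $w$ if
\[
w(t,C)\leq\frac1r\,w(t,[S])\qquad\text{for every }t\in C.
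\]
Subsets of light sets are light.

\begin{lemma}[Light Sets, after \citealp{lovasz}]\label{lem:light}
Every $w\in\cW$ has a light set of size $T+1$.
\end{lemma}

\begin{proof}
Colour $[S]$ with $r$ colours so as to minimise the total weight of pairs with
equal colours. Every colour class is light. Otherwise, some $t$ would have more
than a fraction $1/r$ of its weight in its own class, and moving $t$ to the class
where it has least weight would reduce the total. Some class has at least $S/r>T$
elements, and we take a subset of it.
\end{proof}

\begin{lemma}[Adaptive Supports]\label{lem:adaptive}
Let $w:\Sigma\to\cW$ be continuous and even. Let $F:\Sigma\to\R^m$ be continuous
and odd, with $m<(T+1)(N-b)$. Then $F$ has a zero $y$ such that the support of
every column of $y$ is light for $w(y)$.
\end{lemma}

\begin{proof}
Fix $\sigma>0$. For $|C|=T+1$, let $U_C$ be the set of $w\in\cW$ such that
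$w(t,C)<w(t,[S])/r+\sigma$ for every $t\in C$. By Lemma~\ref{lem:light}, these
open sets cover $\cW$. Triangulate $\cW$ so finely that the star of each vertex
$v$ lies in one of them, denoted by $U_{C(v)}$. Let $\psi_v:\cW\to[0,1]$ be the
barycentric coordinate functions of the triangulation. They are continuous, they
sum to one, and at most $b+1$ of them are nonzero at any point.

Fix an ordering of the vertices. For $w\in\cW$, divide $[0,N]$ into consecutive
intervals $I_v(w)$ of lengths $N\psi_v(w)$. Define the continuous functions
\[
\chi_{sj}(w)=\sum_{v:\,s\notin C(v)}
\operatorname{length}\bigl(I_v(w)\cap[j-1,j]\bigr),
\qquad s\in[S],\quad 1\leq j\leq N.
\]
At most $b$ division points lie in $(0,N)$. Hence, for all but at most $b$ indices
$j$, the interval $[j-1,j]$ lies in a single $I_v(w)$. For such $j$, exactly
$S-T-1$ of the numbers $\chi_{sj}(w)$ are nonzero. It follows that the matrix
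\[
H(y)=\bigl(\chi_{sj}(w(y))\,y_{sj}\bigr)_{s,j}
\]
has at most $m_0=(S-T-1)N+(T+1)b$ nonzero entries. The map $H$ is continuous and
odd, and $m+m_0<SN$ by hypothesis.

Let $\Lambda$ be an $m_0\times SN$ Vandermonde matrix with distinct nodes, so that
any $m_0$ of its columns are independent. Regarding $H(y)$ as a vector,
$\Lambda H(y)=0$ implies $H(y)=0$. The Borsuk--Ulam theorem, applied to
$(F,\Lambda H)$, now gives $y\in\Sigma$ with $F(y)=0$ and $H(y)=0$.

For each $j$, choose $v$ such that $I_v(w(y))\cap[j-1,j]$ has positive length.
Then $\psi_v(w(y))>0$, so $w(y)\in U_{C(v)}$. Also $\chi_{sj}(w(y))>0$ for
$s\notin C(v)$, so column $j$ of $y$ is supported in $C(v)$. Its support therefore
satisfies the lightness inequalities up to $\sigma$.

Finally, let $\sigma\to0$ along a sequence for which these zeros converge. The
limit is a zero of $F$. Its column supports are eventually contained in those of
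the approximating zeros, so the inequalities pass to the limit.
\end{proof}

\subsection{Ensembles with the Same Summary}

Put $N=k-S$. We call the labels $1,\ldots,N$ \emph{shared}, and reserve the label
$N+s$ for member $s$. For $y\in\Sigma$, let $y_s^+$ and $y_s^-$ be the positive
and negative parts of row $s$, and define
\[
m_s=\sum_j|y_{sj}|,\qquad m^*=\max_sm_s\in[1/S,1],\qquad
M(y)=\max_s\max\{\|y_s^+\|_1,\|y_s^-\|_1\}>0.
\]
For $0<\theta<1$, define an ensemble $\bp^\theta(y)$ as follows. Member $s$ equals
$\theta y_s^+/M(y)$ on the shared labels, and puts its remaining mass on $N+s$.
This is a continuous function of $y$. Since $M$ is even, $\bp^\theta(-y)$ is
obtained by replacing $y_s^+$ with $y_s^-$.

If every row of $y$ sums to zero, then $M(y)=m^*/2$. In that case, member $s$ of
both $\bp^\theta(y)$ and $\bp^\theta(-y)$ has mass
\begin{equation}\label{eq:private}
1-\theta m_s/m^*\geq1-\theta
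\end{equation}
on its reserved label.

Call functions $\varphi_{sj}:\Sigma\to[0,1]$ \emph{admissible} if they are even,
if $\varphi_{sj}(y)=0$ whenever $y_{sj}=0$, and if
$\varphi_{sj}(y)\sgn(y_{sj})|y_{tj}|$ is continuous for all $s,t,j$. Their
overlaps are
\[
o_{st}(y)=\sum_j\varphi_{sj}(y)\,|y_{tj}|\leq m_t.
\]

\begin{lemma}[From Overlaps to Risks]\label{lem:pair}
Let $z$ be a summary of dimension $n\leq(T+1)(k-S^2-S)$. Let $w:\Sigma\to\cW$ be
continuous and even, let $(\varphi_{sj})$ be admissible, and let $0<\theta<1$.
There is $y\in\Sigma$ with the following properties.
\begin{enumerate}
\item[(a)] The support of every column of $y$ is light for $w(y)$.
\item[(b)] The ensembles $\bp=\bp^\theta(y)$ and $\bp'=\bp^\theta(-y)$ satisfy
$z(\bp)=z(\bp')$.
\item[(c)] For every $s\in[S]$ and $B\in[0,1-\theta]$, some $f\in[0,1]^k$
satisfies
\[
h_\bp(f)\geq\frac{\theta\,o_{ss}}{m^*}+B,\qquad
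h_{\bp'}(f)\leq\max\Bigl\{B,\;\max_{t\neq s}\frac{\theta\,o_{st}}{m^*}\Bigr\}.
\]
Another loss satisfies the same bounds with $\bp$ and $\bp'$ exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F(y)$ consist of the vector $z(\bp^\theta(y))-z(\bp^\theta(-y))$, the $S$ row
sums of $y$, and the $S^2$ numbers
\begin{equation}\label{eq:balance}
\sum_j\varphi_{sj}(y)\sgn(y_{sj})\,|y_{tj}|,\qquad s,t\in[S].
\end{equation}
This map is continuous and odd. Since $T+1\geq2$, its number of coordinates
satisfies
\[
n+S^2+S\leq(T+1)\Bigl(k-\frac{S^2+S}2\Bigr)<(T+1)(N-b).
\]
Lemma~\ref{lem:adaptive} gives a zero $y$ satisfying (a) and (b).

For (c), put $f_j=\varphi_{sj}(y)$ on shared labels with $y_{sj}>0$, and $f_j=0$
on the other shared labels. Put $f_{N+s}=B/(1-\theta m_s/m^*)$, which is at most
one by \eqref{eq:private}, and put $f=0$ on the other reserved labels. Because
\eqref{eq:balance} vanishes,
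\[
\sum_{j\leq N}f_j|y_{tj}|=\frac{o_{st}}2\qquad\text{for every }t\in[S].
\]
Recall that $\theta/M(y)=2\theta/m^*$. We obtain
\[
p_s\cdot f=\frac{\theta\,o_{ss}}{m^*}+B,\qquad p'_s\cdot f=B,\qquad
p'_t\cdot f\leq\frac{\theta\,o_{st}}{m^*}\quad(t\neq s).
\]
Using the labels with $y_{sj}<0$ gives the exchanged statement.
\end{proof}

\subsection{Compression Bounds}

Say that a summary $z$ has a \emph{gap} $\Gamma$ if there are ensembles
$\bp,\bp'$ with $z(\bp)=z(\bp')$, and losses $f,f'\in[0,1]^k$, such that
\[
h_\bp(f)-c\,h_{\bp'}(f)\geq\Gamma,\qquad h_{\bp'}(f')-c\,h_\bp(f')\geq\Gamma.
\]
Any decoder assigns the same set $\cK$ to both ensembles, and
\[
D(\cP_\bp,\cK)+O_c(\cP_{\bp'},\cK)
\geq h_\bp(f)-h_\cK(f)+h_\cK(f)-c\,h_{\bp'}(f)\geq\Gamma.
\]
The same holds after exchanging the ensembles. Averaging the two inequalities
gives $\E[D+O_c]\geq\Gamma$ under the uniform distribution on $\{\bp,\bp'\}$. To
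prove $V_n(c)\geq\Gamma$, it thus suffices to show that every summary has gaps
arbitrarily close to $\Gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Split $[S]$ into $T$ nonempty groups of size at most $g$. Their
means need $T(k-1)$ coordinates. A member of group $i$ is at most $g\bar p_i$
coordinatewise, so the set \eqref{eq:groups} contains $\cP_\bp$ and $D=0$. Since
$\bar p_i\in\cP_\bp$, we have $h_\cK(f)\leq\min\{1,g\,h_\bp(f)\}$. Finally,
$\min\{1,gx\}-cx\leq1-c/g$ for all $x\geq0$.

\medskip
\emph{Part (ii), first bound.} We may assume $c<g$. Put
\[
\epsilon=\frac{1-c/g}2,\qquad L=(1-\epsilon)^2r,\qquad
\sigma=\frac{\epsilon^3}{2S^2},
\]
and note that $L+1\geq(1-2\epsilon)g=c$. For $y\in\Sigma$, let $a_j\in\R^S$ have
entries $a_{sj}=|y_{sj}|$. In the following formulas, a term with $a_j=0$ is
defined to be zero.

\emph{Step 1: the best mixtures.} For each $s$, let $\mu^s=\mu^s(y)$ minimise
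\[
J_s(y,\mu)=\sum_j\frac{(a_{sj}-L\,\mu\cdot a_j)_+^2}{\|a_j\|_1}
+\sigma\|\mu\|_2^2
\]
over probability vectors $\mu$ on $[S]$ with $\mu_s=0$. The $j$th term is at most
$\|a_j\|_1$, so $J_s$ is jointly continuous. It is strictly convex and
differentiable in $\mu$. The minimiser is therefore unique, and it is a continuous
even function of $y$. Define
\[
\varphi_{sj}(y)=\frac{(a_{sj}-L\,\mu^s\cdot a_j)_+}{\|a_j\|_1},\qquad
v_s(y)=\sum_j\frac{(a_{sj}-L\,\mu^s\cdot a_j)_+^2}{\|a_j\|_1}.
\]
The functions $\varphi_{sj}$ are admissible. Indeed, continuity is clear where
$y_{sj}\neq0$, and the bound $\varphi_{sj}|y_{tj}|\leq|y_{sj}|$ gives it where
$y_{sj}=0$. Expanding one factor of the square gives
\[
v_s=o_{ss}-L\sum_u\mu^s_uo_{su}.
\]
For $t\neq s$, the partial derivative of $J_s$ with respect to $\mu_t$ at the
minimiser is $-2Lo_{st}+2\sigma\mu^s_t$. The derivative towards the $t$th vertex
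of the simplex is nonnegative, so
\[
Lo_{st}\leq L\sum_u\mu^s_uo_{su}+\sigma\bigl(\mu^s_t-\|\mu^s\|_2^2\bigr)
\leq L\sum_u\mu^s_uo_{su}+\sigma.
\]
Consequently, for every $y$ and $s$,
\begin{equation}\label{eq:kkt}
o_{ss}-L\max_{t\neq s}o_{st}\geq v_s-\sigma.
\end{equation}

\emph{Step 2: symmetric weights.} Define a stochastic matrix by $A_{ss}=0$ and
\[
A_{st}=(1-\epsilon)\mu^s_t+\frac{\epsilon}{S-1},\qquad t\neq s.
\]
It is irreducible, so its stationary distribution $\alpha$ is unique and depends
continuously on $y$. Stationarity gives
$\alpha_t\geq(1-\alpha_t)\epsilon/(S-1)$, and hence $\alpha_t\geq\epsilon/S$. Put
\[
w_{st}(y)=\tfrac12(\alpha_sA_{st}+\alpha_tA_{ts}).
\]
Then $w:\Sigma\to\cW$ is continuous and even, and $w(t,[S])=\alpha_t$. Apply
Lemma~\ref{lem:pair} with these $w$ and $\varphi$, and with $\theta=1/2$. Fix the
resulting $y$.

\emph{Step 3: some row is not hidden.} Let $a=a_j$ be a nonzero column, with
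support $C$. Since $C$ is light and $a_sa_t\leq(a_s^2+a_t^2)/2$,
\[
\sum_s\alpha_sa_s(Aa)_s=\sum_{s,t\in C}w_{st}a_sa_t
\leq\sum_{t\in C}a_t^2\,w(t,C)\leq\frac1r\sum_t\alpha_ta_t^2.
\]
Also $L\,\mu^s\cdot a\leq(1-\epsilon)r(Aa)_s$. Therefore,
\[
\sum_s\alpha_sa_s\,(a_s-L\,\mu^s\cdot a)_+\geq\epsilon\sum_s\alpha_sa_s^2.
\]
The Cauchy--Schwarz inequality and $\alpha_s\geq\epsilon/S$ now give
\[
\sum_s\alpha_s(a_s-L\,\mu^s\cdot a)_+^2
\geq\epsilon^2\sum_s\alpha_sa_s^2
\geq\frac{\epsilon^3}{S^2}\|a\|_1^2.
\]
Divide by $\|a\|_1$ and sum over the columns. As $\sum_j\|a_j\|_1=1$, we get
$\sum_s\alpha_sv_s\geq2\sigma$. Choose $s$ with $v_s\geq2\sigma$.

\emph{Step 4: the gap.} Let $B=\max_{t\neq s}o_{st}/(2m^*)$, which lies in
$[0,1/2]$. By Lemma~\ref{lem:pair}(c) and \eqref{eq:kkt}, some loss satisfies
$h_{\bp'}(f)\leq B$ and
\[
h_\bp(f)\geq\frac{o_{ss}}{2m^*}+B\geq(L+1)B+\frac{\sigma}{2m^*}
\geq cB+\frac\sigma2.
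\]
The exchanged statement also holds. Thus $z$ has gap
$\sigma/2=(1-c/g)^3/(32S^2)$.

\medskip
\emph{Part (ii), second bound.} Now let $\sigma>0$ be arbitrary, and take the
admissible functions $\varphi_{sj}(y)=\min\{1,|y_{sj}|/\sigma\}$. The overlaps are
continuous and even, and $o_{ss}\geq m_s-N\sigma$. Let
$o^*=\max_{s\neq t}o_{st}$. Let $\nu(y)$ be the probability distribution on
ordered pairs $s\neq t$ with weights proportional to $(o_{st}-o^*+\sigma)_+$, and
set $\nu_{ss}=0$. Then $w_{st}=(\nu_{st}+\nu_{ts})/2$ defines a continuous even
map into $\cW$.

Apply Lemma~\ref{lem:pair} with $\theta=r/(r+2)$, and let $C_j$ be the support of
column $j$ of the resulting $y$. Since each $C_j$ is light,
\[
o^*-\sigma\leq\sum_{s,t}\nu_{st}o_{st}
\leq\sum_j\sum_{t\in C_j}|y_{tj}|\cdot2w(t,C_j)
\leq\frac2r\sum_tm_t\,w(t,[S])\leq\frac{2m^*}r.
\]
Choose $s$ with $m_s=m^*$, and take $B=1-\theta=2/(r+2)$. Using $m^*\geq1/S$ and
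$r+2=g+1$, Lemma~\ref{lem:pair}(c) gives
\[
h_\bp(f)\geq1-SN\sigma,\qquad h_{\bp'}(f)\leq\frac2{g+1}+S\sigma,
\]
together with the exchanged statement. Thus $z$ has gap
$1-2c/(g+1)-S(N+c)\sigma$. Let $\sigma\to0$.

\medskip
\emph{Part (iii).} Take $\theta=1/2$. Since $n+S<SN$, the Borsuk--Ulam theorem
gives $y\in\Sigma$ with zero row sums such that $\bp=\bp^\theta(y)$ and
$\bp'=\bp^\theta(-y)$ have the same summary. Choose $s$ with $m_s=m^*$, and let
$f$ be the indicator of $\{j:y_{sj}>0\}\cup\{N+s\}$. Then $p_s\cdot f=1$, and
$p'_s\cdot f=1/2$ by \eqref{eq:private}. Every other member of $\bp'$ has mass at
most $1/2$ on the shared labels, so $h_{\bp'}(f)=1/2$. The labels with $y_{sj}<0$
give the exchanged statement, and $z$ has gap $1-c/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Part (i) with $c=g$ attains the factor $g$. Any attainable factor $c$ has
$V_n(c)=0$, which part (ii) excludes for $c<g$. Taking $c=1$ gives the additive
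bounds. For the last statement, apply parts (i) and (iii) with
$T=\lceil S/2\rceil$, for which $g=2$.
\end{proof}

\subsection{Intervals and Prediction Regions}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
For (i), put $t=\zeta S/(S-1)\leq1$ and $q_s=(1-t)p_s+t\bar p$. Then
$\TV(p_s,q_s)\leq t(1-1/S)=\zeta$. Since $0\leq p_s\leq S\bar p$,
\[
\bar p\leq\frac{q_s}t\leq\Bigl(\frac St-S+1\Bigr)\bar p=\omega^2\bar p.
\]
Hence $q_s\in\cK$, and $D\leq\zeta$ by \eqref{eq:dual}. If $q\in\cK$ and
$\bar p(A)=a$, then \eqref{eq:env} gives
\[
q(A)-\bar p(A)\leq\frac{\omega^2a}{\omega^2a+1-a}-a\leq\frac{\omega-1}{\omega+1},
\]
where the middle expression is largest at $a_0=1/(\omega+1)$. This is the bound of
\citet{cohen}. Since $\bar p\in\cP_\bp$, the claim on $O_1$ follows.

For (ii), split $\cY$ into blocks $B_1,\ldots,B_S$ of size $N=k/S$, and let $p_s$
be uniform on $B_s$. Fix $\cK=\cI(\ell,u)$ and put $\xi=D(\cP_\bp,\cK)$. Each
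block has upper probability at least $1-\xi$ under $\cK$. By \eqref{eq:env},
$\xi u(B_s)\geq(1-\xi)\ell(B_s^c)$. Summing over $s$ yields
\begin{equation}\label{eq:mass}
\xi\,u(\cY)\geq(S-1)(1-\xi)\,\ell(\cY).
\end{equation}

The assumption $\zeta\leq1/S$ gives $a_0\leq1/S$. Put $a=\lceil a_0N\rceil/N$.
Since $S$ divides $N$, we have $a\leq1/S$. Form $A$ by choosing $aN$ labels
uniformly at random from each block. Every such $A$ has probability $a$ under all
of $\cP_\bp$. The quantity
\[
(1-a)\,\ell(\cY)\,u(A)-a\,u(\cY)\,\ell(A^c)
\]
has mean zero, so it is nonnegative for some $A$. For this $A$, \eqref{eq:env} and
\eqref{eq:mass} give
\[
\overline P(A)\geq\frac{a\,u(\cY)}{a\,u(\cY)+(1-a)\ell(\cY)}
\geq G(\xi),\qquad
G(\xi)=\frac{a(S-1)(1-\xi)}{a(S-1)+(1-aS)\xi}.
\]
Thus $O_1\geq G(\xi)-a$. Because $aS\leq1$, the function $G$ is convex and
decreasing on $[0,1]$. For a random interval with $\E\xi\leq\zeta$, Jensen's
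inequality and $a_0\leq a\leq a_0+1/N$ give
\[
\E O_1\geq G(\zeta)-a=\frac{\omega^2a}{\omega^2a+1-a}-a
\geq\frac{\omega-1}{\omega+1}-\frac1N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:centre}]
Let $1+d=\max_ju_j/\ell_j$. Put $\ell'=\ell$ on $R$ and $\ell'=u/(1+d)$ on $R^c$.
Then $\ell'\leq\ell\leq u\leq(1+d)\ell'$, so the IDEC set with centre
$\ell'/\ell'(\cY)$ and width $d$ contains $\cI(\ell,u)$. The lower bounds on $R$
and the upper bounds on $R^c$ are unchanged. By \eqref{eq:env}, so is the lower
probability of $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
By \eqref{eq:env}, a set $R$ has lower probability at least $1-\gamma$ under
$\cI(\ell,u)$ exactly when
\begin{equation}\label{eq:odds}
u(R^c)\leq\kappa\,\ell(R).
\end{equation}

For (i), the condition on $\zeta$ is equivalent to $1-\beta\geq\zeta/(S-1)$. Let
$R$ be a smallest set with $e_s=p_s(R^c)\leq\beta$ for every $s$. Let $\rho_s$ be
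$p_s$ conditioned on $R$, and put
\[
\tau=\beta-\zeta=\frac{\kappa\zeta}{S-1},\qquad
b_s=1-\zeta-\frac{\tau e_s}\beta.
\]
From $e_s\leq\beta$ we get $\zeta/(S-1)\leq1-\beta\leq b_s\leq1-e_s$. Define
strictly positive probability vectors by
\[
q_s=\frac\tau\beta\,p_s\quad\text{on }R^c,\qquad
q_s=b_s\rho_s+\frac\zeta{S-1}\sum_{t\neq s}\rho_t\quad\text{on }R.
\]
Then $q_s-p_s\leq\frac\zeta{S-1}\sum_{t\neq s}\rho_t$ coordinatewise, so
$\TV(p_s,q_s)\leq\zeta$. Let $\ell$ and $u$ be the coordinatewise minimum and
maximum of $q_1,\ldots,q_S$. The interval $\cI(\ell,u)$ contains every $q_s$, so
it has $D\leq\zeta$. Moreover, $\ell\geq\frac\zeta{S-1}\sum_t\rho_t$ on $R$, and
\[
u(R^c)\leq S\tau=\kappa\,\frac{S\zeta}{S-1}\leq\kappa\,\ell(R).
\]
Thus \eqref{eq:odds} holds. Proposition~\ref{prop:centre} supplies the required
IDEC set.

For (ii), write $k=S(N+1)$. Split $\cY$ into sets $G_s=\{j_s\}\cup B_s$ with
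$|B_s|=N$. Let $p_s$ put mass $1-\varepsilon$ on $j_s$ and spread mass
$\varepsilon$ uniformly over $B_s$. The region $\{j_1,\ldots,j_S\}$ shows that
$N_{\cP_\bp}(\varepsilon)\leq S$.

Fix $\cK=\cI(\ell,u)$, put $\xi=D(\cP_\bp,\cK)$, and let $R$ satisfy
\eqref{eq:odds}. Write $e_s=p_s(R^c)$ and $x_s=(e_s-\xi)_+$. By \eqref{eq:dual},
there are vectors $\ell\leq v^s\leq u$, with total masses $\lambda_s$, such that
$\TV(p_s,v^s/\lambda_s)\leq\xi$. Hence
\[
\ell(G_s^c)\leq v^s(G_s^c)\leq\xi\lambda_s,\qquad
\lambda_sx_s\leq v^s(R^c\cap G_s)\leq u(R^c\cap G_s).
\]
Combining these inequalities with \eqref{eq:odds} gives
\[
\sum_s\bigl(\ell(\cY)-\ell(G_s)\bigr)x_s\leq\xi\,u(R^c)\leq\kappa\xi\,\ell(\cY).
\]
Let $s_0$ maximise $x_s$. Since $\sum_s\ell(G_s)=\ell(\cY)>0$, the left side is at
least $\ell(\cY)\sum_{s\neq s_0}x_s$. It follows that
\[
\sum_{s\neq s_0}e_s\leq(S-1+\kappa)\,\xi=(S-1)\,\frac{\beta\xi}\zeta.
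\]
On the other hand, $e_s\geq\varepsilon(1-|R\cap B_s|/N)$. Summing over
$s\neq s_0$, we conclude that
\[
|R|\geq(S-1)N\Bigl(1-\frac{\beta\xi}{\varepsilon\zeta}\Bigr).
\]
This bound is affine and decreasing in $\xi$, and $(S-1)N=(1-1/S)(k-S)$. Taking
expectations with $\E\xi\leq\zeta$ completes the proof.
\end{proof}

\end{document}
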